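# The Memory Complexity of Online RLHF with General Reward Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

When the reward is linear in fixed features, a reward model can be learned from preference data in one pass, without storing the history. We determine how much memory is needed for an arbitrary reward class when the data are chosen adaptively, as they are in online RLHF. The answer is a geometric quantity $W$, the *local width* of the class. For classes whose models and inputs have subpolynomial description length, reaching the maximum-likelihood error rate up to a factor $T^{o(1)}$ over $T$ rounds takes $W\cdot T^{\pm o(1)}$ bits. For polylogarithmic description length, polylogarithmic error and memory are attainable together exactly when $W$ is polylogarithmic. The upper bound holds against an adaptive adversary, while the lower bound holds for i.i.d. data from a known distribution. Adaptivity therefore does not change the memory exponent of any such class. The same characterization holds for the regret of KL-regularized online RLHF. Linear rewards in dimension $d$ have $W\le d+1$, whereas a network with four trainable ReLU units on three-dimensional inputs needs $T^{1-o(1)}$ bits.

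## 1 Introduction

Online Reinforcement Learning from Human Feedback (RLHF) alternates between collecting comparisons and refitting a reward model. The standard estimator, maximum likelihood (MLE), keeps every comparison, so its storage grows with the number of rounds.

Li, Qian, Zhao and Zhou [1] removed this cost for linear Bradley–Terry rewards. Their mirror-descent estimator keeps one vector and one matrix, and its confidence sets support passive, active and deployment-time learning. They name the fixed feature map as the first limitation of their analysis.

Once the features are trained as well, the reward class is nonlinear. General methods then store either the history or one weight per hypothesis. The theory of memory-bounded learning does not fill this gap, because its general algorithms rely on fresh samples from a fixed distribution. In online RLHF, the responses depend on the current model and the prompts may react to it. This leads to the question:

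> *For which reward classes can online RLHF be statistically efficient without storing its data, and how much must be stored for the others?*

We answer both parts through the local width $W=W_T(R)$. Consider reward models at squared distance about $R$ from a reference predictor on a data set. The width is the number of linear measurements needed to capture one unit of that distance. Table 1 summarizes the bounds.

| Reward class | Data | Error or squared confidence radius | Memory | Reference |
|---|---|---|---|---|
| Linear | Adaptive | $\widetilde O(d)$ | $O(d^2)$ numbers | [1] |
| Any | Adaptive | $O(L)$ | $O(TL)$ bits | MLE |
| Any | Adaptive | $R^3L^{O(1)}$ | $W^2(RL)^{O(1)}$ bits | Theorem 1 |
| Any | Adaptive | $R^3L^{O(k)}$ | $W\,T^{1/k}R^{O(1)}L^{O(k)}$ bits | Theorem 1 |
| Any | Known i.i.d. | below $10^{-6}R/\kappa$ | at least about $W/(\kappa^2R^2\log T)$ bits | Theorem 2 |

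*Table 1. Here $L$ is the description length of a model, a comparison and a round index, $\kappa$ is the non-linearity coefficient, and $k\ge1$ is any integer.*

Our contributions are as follows.

- We give a one-pass reward learner for every finite class. It supplies predictions and confidence sets on adaptively chosen data, and its memory is controlled by $W$.
- We prove a lower bound with the same exponent. Hence any class that can be learned with little memory from i.i.d. data can be learned with little memory against an adaptive adversary.
- We apply the learner in three RLHF scenarios, with a matching lower bound for the KL-regularized objective. We also determine the memory exponent for small networks with trainable features.

These results concern memory. The learner enumerates the class, so it is not a practical training method. It also loses polynomial factors in $L$, so the bounds of [1] remain sharper for linear rewards.

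**Organization.** Section 2 discusses related work and Section 3 sets up the problem. Section 4 gives the learner and the main theorems. Section 5 contains the RLHF applications, Section 6 the examples, and Section 7 the conclusion. All proofs are in the appendix.

## 2 Related Work

**Online RLHF and dueling bandits.** One-pass estimators are known for logistic and linear Bradley–Terry models [1, 2, 3]. For general reward classes, existing algorithms use an online regression oracle [4] or a confidence set defined by the full likelihood [5]. KL regularization permits logarithmic regret [6, 7]. We show how much memory these estimation steps require.

**Learning with bounded memory.** The closest earlier upper bounds simulate statistical queries on fresh i.i.d. samples [8, 9]. Gonen, Lovett and Moshkovitz [10] proposed a characterization for noiseless learning under a known distribution and proved it in part of the parameter range.

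The closest earlier lower bound is that of Dagan and Shamir [11], for pairwise uncorrelated alternatives with very weak signal. We use their device of cutting the stream into blocks, but need neither assumption. Branching-program methods give strong lower bounds for parity and related problems [12, 13], recently with optimal dependence on the noise [14].

We know of no earlier characterization for adaptively chosen inputs. Adaptivity can be expensive in neighbouring problems. For prediction with $n$ experts and adversarial losses, it raises the memory from polylogarithmic to about $\sqrt n$ [15].

**Techniques that we borrow.** Storing a version space as a short list of cuts follows [8]. Hiding random choices until an epoch ends is sketch switching [16]. Our energy sketch combines sensitivity sampling [17] with merge-and-reduce [18], and Lemma 3 is in the spirit of the star-number bounds of [19]. The probes use length-squared sampling [20], Maurey's sampling argument, and a damped randomized Kaczmarz update [21].

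## 3 Problem Setup

Let $\mathcal X$ be the set of prompts, $\mathcal A$ the set of responses, and $\mathcal Z=\mathcal X\times\mathcal A\times\mathcal A$. Let $\mathcal R$ be a class of rewards $r:\mathcal X\times\mathcal A\to[-B,B]$, and write $\sigma(w)=1/(1+e^{-w})$.

**Definition 1 (Bradley–Terry class).** For $z=(x,a,a')$, put $f_r(z)=\sigma(r(x,a)-r(x,a'))$, and let $\mathcal F=\{f_r:r\in\mathcal R\}$. These functions take values in $\mathcal I=[\sigma(-2B),\sigma(2B)]$. The non-linearity coefficient is $\kappa=1/\sigma'(2B)$.

**Assumption 1.** There is $f^*=f_{r^*}\in\mathcal F$ such that, given the past and $z_t$, the label $y_t$ is Bernoulli with mean $f^*(z_t)$.

In each of $T\ge2$ rounds, the environment presents $z_t$, the learner predicts $\hat p_t$, and $y_t$ is revealed. The error is
$$\mathrm{Err}=\sum_{t=1}^T(\hat p_t-f^*(z_t))^2 .$$
An *adaptive* environment knows $f^*$, all past data, and the prediction functions used so far, including the current one. It does not see the learner's private coins.

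A learner *uses $S$ bits* if it carries one of at most $2^S$ states between rounds. As is usual for branching programs, it knows $t$, may use fresh randomness, and is not charged for scratch space within a round.

For the upper bounds, $\mathcal F$ and $\mathcal Z$ are finite. We let $L$ be the least odd integer above $C\log(|\mathcal F||\mathcal Z|T)$, where $C$ is a sufficiently large absolute constant.

**Remark 1.** A Lipschitz parametric class on bounded inputs reduces to the finite case. Round parameters and inputs so that preference probabilities move by at most $T^{-3}$. The two label streams can then be coupled to agree with probability at least $1-T^{-2}$, and $L$ is the total dimension times a logarithm.

**Definition 2 (Local width).** Fix an integer $R\ge200$. A *configuration* consists of

- points $z_1,\dots,z_n\in\mathcal Z$ with $n\le T$, repetitions allowed;
- a center $c:\mathcal Z\to\mathcal I$;
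- a finitely supported distribution $\mu$ on $\mathcal F$ such that, on its support, the vectors $g_f=(f(z_i)-c(z_i))_{i\le n}$ satisfy $R\le\|g_f\|^2\le8R$.

The local width $W_T(R)$ is the least $m\ge1$ such that every configuration admits an orthogonal projection $P$ of rank at most $m$ with
$$\mathbb E_{f\sim\mu}\|Pg_f\|^2\ge1 .$$

Equivalently, the $m$ largest eigenvalues of $\mathbb E_\mu[g_fg_f^\top]$ must sum to at least $1$. The definition involves neither the order of the data nor any algorithm. Passing to a subclass or a subdomain cannot increase the width.

## 4 Our Framework

We first describe the outer loop, then the streaming tests that drive it, and finally the guarantees. Fix integers $R\ge200$ and $k\ge1$, and set
$$W=W_T(R),\qquad D_j=1000RL^2(4L)^j,\qquad D=D_k,\qquad \alpha=\frac1{500D^2},\qquad M=D^3LW .$$
Let $N$ be the least power of two with $N^k\ge T$.

### 4.1 General framework

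The learner works in *epochs*, and each epoch numbers its rounds from $1$. An epoch has a version space $V\subseteq\mathcal F$, initially $\mathcal F$. Throughout the epoch the learner predicts the trimmed mean $c(z)$, defined as the average over $[2\alpha,1-2\alpha]$ of the quantile function of $(f(z))_{f\in V}$.

Write $g_f=f-c$. The *energy* of $f$ on a set $J$ of rounds is $E_J(f)=\sum_{t\in J}g_f(z_t)^2$. The learner's error in the epoch is exactly the energy of $f^*$.

Energies do not depend on labels and are cheap to track. Lemma 4 gives an *energy sketch* of $WD^{O(1)}$ bits. Started at any round, it maintains estimates $\hat E(f)\ge0$ of the energies $E(f)$ accumulated since then, with
$$|\hat E(f)-E(f)|\le1\quad\text{whenever}\quad\min\{\hat E(f),E(f)\}\le2D. \tag{1}$$

The difficulty is to notice from the labels that the energy of the unknown $f^*$ has become large. A small random test can examine *most* hypotheses that gain energy, but the environment may arrange for $f^*$ to be an exception.

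We therefore sort the hypotheses into levels by energy. A hypothesis that a test has examined is *marked*, and later tests concentrate on the unmarked ones. At most half of the hypotheses on one level reach the next level unmarked. So $f^*$ is marked within $L$ levels, and marking it raises an alarm.

### 4.2 One-pass reward modeling

**Probes.** A probe runs on an interval $J$ at a rate $\rho>0$, with its own coins. At the start of each round it is told which $f\in V$ are *active*. We regard $g_f$ as a vector in $\mathbb R^J$.

*(i) Pool.* In round $s$, for each active $f$, add to the pool a Poisson number of copies of the feature $u_{f,s}\in\mathbb R^J$, with mean $\rho g_f(z_s)^2$. Here $u_{f,s}(t)=g_f(z_t)$ if $t\ge s$ and $f$ is active in all rounds $s,\dots,t$. Otherwise $u_{f,s}(t)=0$. Let $v_t$ be the vector of values of all pool features in round $t$.

*(ii) Tests.* Call round $t$ *heavy* if $q_t:=2D\|v_t\|^2\ge1$, and *light* otherwise. A light round becomes an *anchor* with probability $q_t$. For every $f\in V$, start from $\theta(f)=0$ and define
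$$h_f(t)=\begin{cases}g_f(z_t)&t\text{ heavy},\\ \langle\theta_t(f),v_t\rangle&t\text{ light},\end{cases}\qquad \theta_{t+1}(f)=\theta_t(f)+\frac{g_f(z_t)-h_f(t)}{q_t}\,v_t\quad\text{at anchors}. \tag{2}$$
In all other rounds $\theta(f)$ is unchanged. Call $f$ *regular* if $\|\theta_t(f)\|\le D$ for all $t$. These quantities are not stored for each $f$. They are recomputed from the pool and the anchors.

*(iii) Audits.* Keep $L$ independent samples of rounds, each containing round $t$ with probability $\min\{1,64D^3\|v_t\|^2\}$. Each sample gives importance-weighted estimates of $\langle h_f,g_{f'}\rangle$ and $\|h_f\|^2$. Let $\hat a(f,f')$ and $\hat n(f)$ be the medians of these estimates.

The probe also keeps one number per anchor. For regular $f$, this lets it recover a score $\hat s(f)$ within $1$ of $\sum_{t\in J}h_f(t)(y_t-c(z_t))$, as shown in Lemma 5.

*(iv) Verdict.* At the end of $J$, for each regular $f\in V$, the probe

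- *marks* $f$ if $2\hat a(f,f)-\hat n(f)\ge20L$;
- *raises an alarm with witness $f$* if $\hat n(f)\le5D$ and $\hat s(f)\ge\hat n(f)/4+3L$.

A probe is aborted, with no verdict, if it ever holds more than $200LD^5M$ pool features and stored rounds. Only the alarm depends on the labels.

**Monitors.** A *$j$-block* is an interval $(iN^j,(i+1)N^j]$ of rounds. For $j=1,\dots,k$, every $j$-block has its own monitor. The $(j-1)$-blocks inside it are its *units*. The monitor keeps an energy sketch for its block and, if $j\ge2$, one for each unit.

Put $A=4D_{j-1}$. At the start of a round, $f\in V$ is *active at level* $\ell\in\{0,\dots,L-1\}$ if all of the following hold.

- **(a)** The block sketch satisfies $\ell A\le\hat E(f)<(\ell+1)A$.
- **(b)** No finished probe of this monitor has marked $f$.
- **(c)** If $j\ge2$, every finished unit has $\hat E(f)\le D_{j-1}$, and the current unit has $\hat E(f)\le D_{j-1}+2$.

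The monitor runs probes on every dyadic interval of length at most $T$ that is a union of its units. On each such interval, for each level and each rate $\rho=M2^{-i}$ with $0\le i<L$, it runs $D$ independent probes using that level's active set.

> **Algorithm 1 (One-pass reward modeling).** In each round:
>
> 1. Predict $c(z_t)$, observe $y_t$, and update the monitors.
> 2. Let $V'=\{f\in V:\hat E(f)\le D\}$, using the sketch of the $k$-block, which covers the whole epoch. Output the confidence set $\mathcal C_t=V'$.
> 3. If $|V'|<(1-\alpha)|V|$, start a new epoch with version space $V'$.
> 4. Otherwise, if some probe has just raised an alarm with witness $f$, start a new epoch with version space $\{f'\in V':\hat a(f,f')\ge2\}$.
>
> When an epoch ends, keep only its final sketch, and the probe and witness used in step 4, if any. These records determine all version spaces and predictors.

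### 4.3 Theoretical guarantee

**Theorem 1 (Adaptive upper bound).** *For all integers $R\ge200$ and $k\ge1$, there is a learner that uses*
$$W\cdot\min\{W,T^{1/k}\}\cdot R^{O(1)}L^{O(k)}$$
*bits and has the following guarantee, with $\beta=R^3L^{O(k)}$. Against every adaptive environment, with probability at least $1-1/T$, we have $\mathrm{Err}\le\beta$ and, for all $t$,*
$$f^*\in\mathcal C_t,\qquad\max_{f\in\mathcal C_t}\sum_{s\le t}(f(z_s)-f^*(z_s))^2\le\beta .$$
*For i.i.d. inputs from an unknown distribution and $k=1$, the memory can be reduced to $W(RL)^{O(1)}$ bits.*

**Theorem 2 (Lower bound).** *For every class $\mathcal F$ and every integer $R\ge200$, there is a distribution on $\mathcal Z$ with the following property. Suppose a learner knows this distribution, receives i.i.d. inputs from it, and uses $S$ bits, where*
$$1\le S\le\frac{W_T(R)-1}{\kappa^2R^2\log(eT)} .$$
*Then $\mathbb E[\mathrm{Err}]\ge10^{-6}R/\kappa$ for some $f^*\in\mathcal F$.*

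**Corollary 1 (Characterization).** *Consider problems indexed by $T$ with $L,\kappa\le T^{o(1)}$, and let $\gamma\ge0$. The following are equivalent.*

1. *For every known input distribution, expected error $T^{o(1)}$ is attainable on i.i.d. inputs with $T^{\gamma+o(1)}$ bits, with bounds uniform in the distribution and in $f^*$.*
2. *Expected error $T^{o(1)}$ is attainable against all adaptive environments with $T^{\gamma+o(1)}$ bits.*
3. *$W_T(R)\le T^{\gamma+o(1)}$ for some $R\le T^{o(1)}$.*

*The equivalence also holds if every $T^{o(1)}$ and every $T^{\gamma+o(1)}$ is replaced by $(\log T)^{O(1)}$.*

**Remark 2.** No convexity, smoothness or bound on the eluder dimension is assumed. The confidence statement in Theorem 1 is the counterpart, for arbitrary classes, of Lemma 1 in [1].

## 5 Applications in Three Online RLHF Scenarios

All upper bounds in this section use the memory and the value $\beta$ of Theorem 1. The reductions are known in essence [22, 4, 7]. Theorem 1 lets them run without the history.

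### 5.1 Online RLHF with passive data collection

The learner observes an arbitrary adaptive stream and then outputs a policy. Fix a prompt distribution and a baseline policy $\pi_0$. Let $\mathrm{Val}_r(\pi)=\mathbb E_x[r(x,\pi(x))-r(x,\pi_0(x))]$. The learner outputs the pessimistic policy
$$\hat\pi\in\arg\max_\pi\ \min_{r:f_r\in\mathcal C_T}\mathrm{Val}_r(\pi).$$
For an optimal policy $\pi^*$, define the coverage coefficient, with $0/0=0$, by
$$C_T=\sup_{r\in\mathcal R}\frac{(\mathrm{Val}_r(\pi^*)-\mathrm{Val}_{r^*}(\pi^*))^2}{\sum_{t\le T}(f_r(z_t)-f^*(z_t))^2}.$$

**Theorem 3.** *With probability at least $1-1/T$, we have $\mathrm{Val}_{r^*}(\pi^*)-\mathrm{Val}_{r^*}(\hat\pi)\le\sqrt{\beta C_T}$.*

### 5.2 Online RLHF with deployment-time adaptation

The environment chooses $x_t$ adaptively, and the learner chooses both responses from $K=|\mathcal A|$ candidates. As in [1], the regret is
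$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_a r^*(x_t,a)-\tfrac12r^*(x_t,a_t)-\tfrac12r^*(x_t,a'_t)\Big).$$

**Theorem 4.** *There is a learner with $\mathbb E[\mathrm{Reg}_T]=O\big((1+B)\sqrt{KT\beta}\big)$.*

### 5.3 Online RLHF with KL regularization

The environment adaptively chooses a prompt $x_t$ and a reference distribution $\nu_t$ on responses. The learner deploys a distribution $\pi_t$ and then queries one pair from the support of $\nu_t$. For $\eta>0$, let
$$U_t(\pi)=\mathbb E_{a\sim\pi}[r^*(x_t,a)]-\eta^{-1}\mathrm{KL}(\pi\|\nu_t),\qquad\mathrm{Reg}^{\rm KL}_T=\sum_{t=1}^T\Big(\max_\pi U_t(\pi)-U_t(\pi_t)\Big).$$

**Theorem 5.** *There is a learner with $\mathbb E[\mathrm{Reg}^{\rm KL}_T]\le\eta\kappa^2e^{2\eta B}(\beta+1)$. Conversely, every learner whose memory satisfies the condition of Theorem 2 has $\mathbb E[\mathrm{Reg}^{\rm KL}_T]\ge10^{-6}\eta e^{-4\eta B}R/\kappa$ in some i.i.d. environment.*

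**Remark 3.** For fixed $B$ and $\eta$, Corollary 1 therefore holds with KL-regularized regret in place of error. The lower bound covers all algorithms, including those that optimize the policy directly and never form a reward model.

## 6 Fixed and Trainable Features

Let $\mathcal N_p$ be the class of rewards
$$r(u)=\sum_{i=1}^4a_i\max\{0,w_i^\top u-b_i\},\qquad|a_i|\le1,\quad\|w_i\|\le1,\quad|b_i|\le3,$$
where a response is a point $u$ of the unit ball of $\mathbb R^p$.

**Proposition 1.** *Let $R\ge\max\{200,\kappa^2\}$.*

1. *Rewards that are linear in $d$ fixed features have $W_T(R)\le d+1$.*
2. *The class $\mathcal N_1$ has $\Omega(T^{1/3}/R^{4/3})\le W_T(R)\le O(T^{1/3})$.*
3. *The class $\mathcal N_3$ has $W_T(R)\ge\Omega(T/R^2)$.*

By Corollary 1 and Remark 1, error $T^{o(1)}$ takes $T^{1/3\pm o(1)}$ bits for $\mathcal N_1$ and $T^{1\pm o(1)}$ bits for $\mathcal N_3$. The same holds for KL-regularized regret $T^{o(1)}$. Thus storing the whole history is essentially optimal for $\mathcal N_3$, although the model has only twenty parameters.

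## 7 Conclusion

The local width determines which reward classes admit one-pass online RLHF, and it gives the memory exponent for the others. That exponent is the same for i.i.d. and adaptively chosen data. In particular, the guarantee of [1] cannot be extended to trainable features in general.

Two questions remain open. When only polylogarithmic losses are allowed, our adaptive bounds leave a gap between $W$ and $W^2$. It is also unknown whether an optimization oracle can replace the enumeration of $\mathcal F$.

## References

[1] L.-F. Li, Y.-Y. Qian, P. Zhao, Z.-H. Zhou. Provably efficient online RLHF with one-pass reward modeling. NeurIPS 2025. arXiv:2502.07193.

[2] L. Faury, M. Abeille, K.-S. Jun, C. Calauzènes. Jointly efficient and optimal algorithms for logistic bandits. AISTATS 2022.

[3] Y.-J. Zhang, M. Sugiyama. Online (multinomial) logistic bandit: improved regret and constant computation cost. NeurIPS 2023.

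[4] A. Saha, A. Krishnamurthy. Efficient and optimal algorithms for contextual dueling bandits under realizability. ALT 2022.

[5] C. Zhang, X. Li, Q. Di, W. Zhang, Q. Gu. Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011.

[6] H. Zhao, C. Ye, W. Xiong, Q. Gu, T. Zhang. Logarithmic regret for online KL-regularized reinforcement learning. ICML 2025.

[7] D. Wu, C. Shi, J. Yang, C. Shen. Greedy sampling is provably efficient for RLHF. 2025.

[8] J. Steinhardt, G. Valiant, S. Wager. Memory, communication, and statistical queries. COLT 2016.

[9] V. Feldman. A general characterization of the statistical query complexity. COLT 2017.

[10] A. Gonen, S. Lovett, M. Moshkovitz. Towards a combinatorial characterization of bounded memory learning. NeurIPS 2020.

[11] Y. Dagan, O. Shamir. Detecting correlations with little memory and communication. COLT 2018.

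[12] R. Raz. Fast learning requires good memory. FOCS 2016.

[13] S. Garg, P. Kothari, P. Liu, R. Raz. Memory-sample lower bounds for learning parity with noise. RANDOM 2021.

[14] Z. Lyu, Z. Huang. Sample–memory tradeoffs for one-pass learning with noisy labels. arXiv:2612.50783.

[15] B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. FOCS 2023.

[16] O. Ben-Eliezer, R. Jayaram, D. Woodruff, E. Yogev. A framework for adversarially robust streaming algorithms. PODS 2020.

[17] M. Langberg, L. Schulman. Universal ε-approximators for integrals. SODA 2010.

[18] J. Bentley, J. Saxe. Decomposable searching problems I. Journal of Algorithms, 1980.

[19] S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.

[20] A. Frieze, R. Kannan, S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. JACM, 2004.

[21] T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. Journal of Fourier Analysis and Applications, 2009.

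[22] W. Zhan, M. Uehara, N. Kallus, J. D. Lee, W. Sun. Provable offline preference-based reinforcement learning. ICLR 2024.

## Appendix A: Useful Lemmas

Throughout, $g_f=f-c$, so $|g_f|\le1$. In Appendices A–C we assume $D\le T$. Otherwise Theorem 1 holds trivially with a constant prediction and $\mathcal C_t=\mathcal F$.

**Lemma 1 (Trimmed mean).** *Let $c$ be the trimmed mean of $V$. If $V'\subseteq V$ and $|V'|\ge(1-\alpha)|V|$, then for every $z$,*
$$\Big(\operatorname*{avg}_{f\in V'}g_f(z)\Big)^2\le10\alpha\operatorname*{avg}_{f\in V'}g_f(z)^2 .$$

*Proof.* Sort $V$ by $f(z)$ and identify it with $[0,1]$. Then $g$ is nondecreasing and has integral zero on $G=[2\alpha,1-2\alpha]$. Put $q=\int_{V'}g^2$ and $m=\sup_G|g|$.

On one of the two trimmed tails, $|g|\ge m$. The set $V'$ covers measure at least $\alpha$ of that tail, so $\alpha m^2\le q$. Therefore
$$\Big|\int_{V'}g\Big|\le\int_{V'\setminus G}|g|+\int_{G\setminus V'}|g|\le\sqrt{4\alpha q}+\alpha m\le3\sqrt{\alpha q}.$$
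Dividing by the measure of $V'$ and using $9/(1-\alpha)\le10$ proves the claim. ∎

**Lemma 2 (Capturing more energy).** *Fix at most $T$ points and a center. Let $G\subseteq\mathcal F$ be nonempty, with $a\le\|g_f\|^2\le D$ for all $f\in G$, where $a\ge8R$. Then some orthogonal projection $P$ of rank at most $DW$ satisfies $\operatorname{avg}_{f\in G}\|Pg_f\|^2\ge a/(4R)$.*

*Proof.* Split $G$ into bands $\|g_f\|^2\in[a',2a')$, where $a'=2^ia\le D$. For one band, colour the coordinates independently and uniformly with $q=\lfloor a'/(2R)\rfloor\ge4$ colours.

The energy of $f$ on one colour has mean in $[2R,5R]$ and variance at most $5R$. By Chebyshev's inequality, it lies in $[R,8R]$ with probability at least $3/4$. Fix a colouring for which this holds for at least $3/4$ of the pairs of a function and a colour.

On each colour, apply Definition 2 to the uniform distribution on the functions for which it holds. The direct sum of the resulting projections has rank at most $qW$. Its average captured energy on the band is at least $3q/4\ge a/(4R)$.

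Finally, project onto the sum of the ranges over all bands. This sum has dimension at most $WD/R$. ∎

**Lemma 3 (Total sensitivity).** *Let $e(z,f)=g_f(z)^2+1/T$. For any finite list of points $z_i$ with weights $\omega_i>0$,*
$$\sum_i\max_{f\in\mathcal F}\frac{\omega_ie(z_i,f)}{\sum_j\omega_je(z_j,f)}\le s_0,\qquad\text{where } s_0=O(R^2W\log T).$$

*Proof.* Rescale so that $\sum_i\omega_i=T$. The denominator becomes $\Lambda(f)=1+\sum_j\omega_jg_f(z_j)^2\in[1,T+1]$. The terms $\omega_i/T$ in the numerators contribute at most $1$ in total.

Let $f_i$ maximize $g_f(z_i)^2/\Lambda(f)$, and put $\gamma_i=g_{f_i}(z_i)^2$. Indices with $\gamma_i<4R/T$ contribute at most $4R$. Split the remaining indices into $O(\log T)$ bands $\Lambda(f_i)\in[\Lambda,2\Lambda)$ with $\Lambda\ge1$, and fix one band.

Select each $i$ in the band independently with probability $p_i=\omega_i\gamma_i/(40R\Lambda)\le1$. Form a sequence containing $n_i=\lceil R/\gamma_i\rceil$ copies of each selected $z_i$. Then $n_i\le T/2$ and $p_in_i\le\omega_i/(20\Lambda)$.

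Call a selected $i$ *good* if the other selected points have total length at most $T/2$ and give $f_i$ energy at most $1/4$. These two quantities have means at most $T/20$ and $1/10$. By Markov's inequality, a selected index is good with probability at least $1/2$.

Suppose an outcome has $m\ge1$ good indices. The sequence then has length at most $T$. For each good $i$, write $g_{f_i}=o_i+x_i$, where $o_i$ is the part on the $n_i$ copies of $z_i$. The vectors $o_i$ are orthogonal, $R\le\|o_i\|^2\le2R$, and $\|x_i\|^2\le1/4$. Definition 2 gives a projection of rank at most $W$ with
$$1\le\frac1m\sum_{i\text{ good}}\|Pg_{f_i}\|^2\le\frac{4RW}m+\frac12 .$$
Hence $m\le8RW$ in every outcome, and so $\sum_ip_i\le16RW$. The band contributes at most $\sum_i\omega_i\gamma_i/\Lambda\le640R^2W$. ∎

**Lemma 4 (Energy sketch).** *On every stream of at most $T$ points, guarantee (1) can be maintained with $WD^{O(1)}$ bits.*

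*Proof.* Put $\delta=1/(4DL)$. To compress a weighted list, let $w_i$ be the $i$-th term in Lemma 3. Keep item $i$ with probability $\min\{1,3Lw_i/\delta^2\}$, rounded up to a power of two, and divide its weight by that probability.

By the Chernoff and Markov inequalities, with probability at least $1/2$ all sums $\sum_i\omega_ie(z_i,f)$ are preserved within a factor $1\pm\delta$ and only $O(Ls_0/\delta^2)$ items remain. Both properties can be checked, so we repeat until they hold.

Keep one list for each maximal completed dyadic interval. When two siblings are complete, merge their lists and compress. An item passes through at most $L/2$ compressions. After $n$ points, the lists therefore estimate $E(f)+n/T$ within a factor $1\pm1/(4D)$.

Subtract $n/T$ and truncate at zero. This gives $|\hat E-E|\le(E+1)/(4D)$, which implies (1). The weights are powers of two bounded by $4T^2$, so each item takes $O(L)$ bits. ∎

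## Appendix B: Analysis of the Probes

No other part of the algorithm reads a probe before its interval $J$ ends. Consequently the stream on $J$, the active sets on $J$, and the event that the epoch lasts through $J$ are jointly independent of the coins of all probes on $J$. We may condition on them when analyzing those coins. This is what protects the probes from an adaptive environment.

We analyze each probe as if it were never aborted, and account for abortion separately in Lemma 6.

**Lemma 5 (Storage and accuracy).** *A probe can be run with $WD^{O(1)}$ bits. Except with probability $4|\mathcal F|^2e^{-L/8}$, a finished probe satisfies, for all regular $f$ and all $f'\in V$,*
$$|\hat a(f,f')-\langle h_f,g_{f'}\rangle|\le\frac{\|g_{f'}\|}{4\sqrt D},\qquad\big|\hat n(f)-\|h_f\|^2\big|\le\frac{\|h_f\|}{4\sqrt D}, \tag{3}$$
$$|\hat s(f)-\langle h_f,g_{f^*}\rangle|\le\|h_f\|^2/8+L+1. \tag{4}$$

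*Proof.* Store each pool feature as a function index with its first and last rounds. Store $(t,z_t)$ for anchors and audited rounds, and $(t,z_t,y_t)$ for heavy rounds. These data determine $v_t$ on stored rounds. Through (2), they also determine every $\theta_t(f)$, and $h_f(t)$ on stored rounds.

For each anchor $s$, accumulate
$$b_s=\sum_{t>s,\ t\text{ light}}\Big\langle\frac{v_s}{\|v_s\|},v_t\Big\rangle\,(y_t-c(z_t)).$$
Write $\theta_{s+1}(f)-\theta_s(f)=\zeta_s(f)\,v_s/\|v_s\|$. The light rounds contribute $\sum_s\zeta_s(f)b_s$ to the score, and the heavy rounds are stored. For regular $f$ we have $|\zeta_s(f)|\le2D$. Rounding each increment of $b_s$ to a multiple of $1/(2DT^2)$ therefore changes the score by at most $1$. Every stored item takes $O(L)$ bits, and the abortion rule bounds their number.

For (3), condition on the stream, the pool and the anchors. Heavy rounds are always audited. In light rounds, a regular $f$ has $h_f(t)^2\le D^2\|v_t\|^2$. For any fixed vector $x$, one audit therefore estimates $\langle h_f,x\rangle$ without bias and with variance at most $\|x\|^2/(64D)$.

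By the Chebyshev and Hoeffding inequalities, the median errs by more than $\|x\|/(4\sqrt D)$ with probability at most $e^{-L/8}$. Apply this with $x=g_{f'}$ and with $x=h_f$.

For (4), note that $h_f(t)$ is determined before $y_t$. By Hoeffding's lemma, for each sign the process
$$\exp\Big(\sum_t\big[\pm h_f(t)(y_t-f^*(z_t))-h_f(t)^2/8\big]\Big)$$
is a supermartingale. It ever exceeds $e^L$ with probability at most $e^{-L}$. A union bound finishes the proof. ∎

**Lemma 6 (Most hypotheses are marked).** *Consider the probes of one level on an interval $J$. Suppose each $f$ has energy at most $D$ over its active rounds, and put*
$$\tau=\sum_{t\in J}\ \sum_{f\text{ active at }t}g_f(z_t)^2 .$$
*Call $f$ a candidate if it is active throughout $J$ and $E_J(f)\ge1000RL$. Outside an event of probability $|\mathcal F|e^{-L}$, if these probes satisfy (3), then at most $\tau/(DL)$ candidates are left unmarked.*

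*Proof.* We may assume that a candidate exists. Then $1\le\tau\le T|\mathcal F|$, so one of the rates satisfies $M\le\rho\tau<2M$. For this rate define
$$\Sigma=\rho\sum_{s\in J}\ \sum_{f\text{ active at }s}g_f(z_s)^2\,u_{f,s}u_{f,s}^\top,\qquad\lambda=D+1,\qquad Q=\Sigma(\Sigma+\lambda I)^{-1}.$$
All features satisfy $\|u_{f,s}\|^2\le D$, and $0\preceq Q\preceq I$.

**Step 1: few candidates have $g_f^\top Qg_f<50L$.** Let $G$ be the set of such candidates, and assume it is nonempty.

For $f\in G$, consider the rounds $s$ before which $f$ has gained energy less than $1$ in $J$. These rounds carry energy at least $1$, and each satisfies $\|u_{f,s}-g_f\|^2<1$. Choose weights $0\le\pi_{f,s}\le g_f(z_s)^2$ on these rounds with $\sum_s\pi_{f,s}=1$.

Draw $f$ uniformly from $G$, draw $s$ from $\pi_{f,\cdot}$, and put $u=u_{f,s}$. Then $\Sigma':=\rho|G|\,\mathbb E[uu^\top]\preceq\Sigma$. Since $Q=I-\lambda(\Sigma+\lambda I)^{-1}$, it follows that $Q\succeq\Sigma'(\Sigma'+\lambda I)^{-1}$.

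Lemma 2 gives a projection $P$ of rank at most $DW$ with $\mathbb E\|Pg_f\|^2\ge250L$. The inequality $\|x-y\|^2\ge\frac12\|x\|^2-\|y\|^2$ then gives $\mathbb E\|Pu\|^2\ge125L-1$.

Let $\lambda_i$ be the eigenvalues of $\Sigma'$. Applying $\lambda_i^2/(\lambda_i+\lambda)\ge\lambda_i-\lambda$ to the largest $\operatorname{rank}P$ of them yields
$$\rho|G|\,\mathbb E[u^\top Qu]=\operatorname{tr}(Q\Sigma')\ge\sum_i\frac{\lambda_i^2}{\lambda_i+\lambda}\ge\operatorname{tr}(P\Sigma')-DW\lambda .$$
Therefore
$$50L>\mathbb E[g_f^\top Qg_f]\ge\tfrac12\mathbb E[u^\top Qu]-1\ge62L-2-\frac{D^2W}{\rho|G|}.$$
The last fraction must exceed $1$, so $|G|\le D^2W/\rho\le\tau/(DL)$.

**Step 2: the pool approximates every other candidate.** Fix a candidate $f\notin G$, and write $g=g_f$ and $x=(\Sigma+\lambda I)^{-1}g$. For each pool feature $u_i$ put $\bar\theta_i=\langle u_i,x\rangle$, and let $\bar h=\sum_i\bar\theta_iu_i$. The mean and variance formulas for Poisson sums give
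$$\mathbb E\bar h=\Sigma x,\qquad\mathbb E\|\bar h-\Sigma x\|^2\le D\,x^\top\Sigma x,\qquad\mathbb E\|\bar\theta\|^2=x^\top\Sigma x .$$
Consequently,
$$\mathbb E\big[\|\bar\theta\|^2+\|g-\bar h\|^2\big]\le\|g-\Sigma x\|^2+\lambda x^\top\Sigma x=\|g\|^2-g^\top Qg\le\|g\|^2-50L. \tag{5}$$

**Step 3: the online test does almost as well.** Condition on the pool and fix any vector $\theta$. Write $\theta_t=\theta_t(f)$, $d_t=g(z_t)-h_f(t)$ and $r_t=g(z_t)-\langle\theta,v_t\rangle$. In a light round, averaging (2) over the anchor coin gives
$$\mathbb E_t\|\theta_{t+1}-\theta\|^2-\|\theta_t-\theta\|^2\le2d_t(r_t-d_t)+\frac{d_t^2}{2D}\le r_t^2-\Big(1-\frac1{2D}\Big)d_t^2. \tag{6}$$
This also holds in heavy rounds, where $d_t=0$.

Sum (6) with $\theta=\bar\theta$, and use (5) and $\|g\|^2\le D$. We obtain
$$\mathbb E\|g-h_f\|^2\le(1+1/D)(\|g\|^2-50L)\le\|g\|^2-49L .$$
Thus the gain $\Gamma=2\langle g,h_f\rangle-\|h_f\|^2$ has mean at least $49L$. Since $\Gamma\le\|g\|^2\le D$ always, $\Pr[\Gamma\ge25L]\ge24L/D$.

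Taking $\theta=0$ in (6) shows that $\|\theta_t\|^2+\sum_{s\ge t}g(z_s)^2$ is a nonnegative supermartingale. It starts at a value at most $D$, so $f$ is irregular with probability at most $1/D$.

The expected pool size is below $2M$, and $\mathbb E\sum_t\|v_t\|^2\le2MD$. The expected number of stored items is therefore at most $2M+(2D+64D^3L)\,2MD\le200LD^4M$. So the probe is aborted with probability at most $1/D$.

Hence, with probability at least $L/D$, a probe is not aborted, $f$ is regular, and $\Gamma\ge25L$. In that case $\|h_f\|\le2\|g\|\le2\sqrt D$, and (3) gives $2\hat a(f,f)-\hat n(f)\ge\Gamma-1$. So $f$ is marked.

All $D$ independent copies fail with probability at most $e^{-L}$. A union bound over $f$ completes the proof. ∎

## Appendix C: Proof of Theorem 1

At most $(TL)^{O(1)}$ probes are ever started. By the choice of $L$, the conclusions of Lemmas 5 and 6 hold for all of them with probability at least $1-1/(2T)$. We work on this event. In particular, (3) gives, for regular $f$,
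$$\|h_f\|^2\le\tfrac87(\hat n(f)+1). \tag{7}$$
Consider an epoch that starts with $f^*\in V$.

**Step 1: the levels halve.** Fix the monitor of a $j$-block. Let $V_\ell$ be the set of hypotheses that are ever active at level $\ell$. By (1), a hypothesis gains energy at most $A+3\le D$ while active at one level, so Lemma 6 applies.

Each round lies in at most $L/2$ probed intervals. The quantities $\tau_J$ of Lemma 6 at level $\ell$ therefore satisfy
$$\sum_J\tau_J\le\tfrac12LD\,|V_\ell|. \tag{8}$$

Suppose $f$ is active at level $\ell+1$ in round $t'$. Consider the rounds at whose start the true block energy of $f$ lies in $[\ell A+1,(\ell+1)A-1)$. By (1), they form an interval that ends before $t'$, and this interval carries energy at least $A-3$. Conditions (a) and (b) hold for $f$ at level $\ell$ throughout it.

If $j\ge2$, remove from this interval the at most two units that it meets only in part. Condition (c) at $t'$ shows that each removed part has energy at most $D_{j-1}+3$. It also shows that every unit finished before $t'$ has true energy at most $D_{j-1}+1$. Hence (c) held in every round of those units.

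What remains is an interval made of whole units, on which $f$ is always active at level $\ell$. Its energy is at least $A-3-2(D_{j-1}+3)\ge D_0=1000RL^2$. It splits into at most $L$ dyadic intervals made of whole units, and $f$ is a candidate on one of them. By (b), that interval's probes did not mark $f$.

Lemma 6 and (8) now give
$$|V_{\ell+1}|\le\sum_J\frac{\tau_J}{DL}\le\frac{|V_\ell|}2 .$$
Since $2^{L-1}>|\mathcal F|$, the set $V_{L-1}$ is empty.

**Step 2: $f^*$ has little energy until it is marked.** Consider the rounds of the epoch up to and including the first one in which any probe marks $f^*$. If there is none, consider the whole epoch. We show by induction on $j$ that, in these rounds, $f^*$ gains energy at most $D_j-1$ in each $j$-block.

Condition (b) holds for $f^*$ in these rounds. Condition (c) is vacuous for $j=1$, and for $j\ge2$ it follows from the induction hypothesis and (1).

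While the block estimate of $f^*$ is below $(L-1)A$, it rises by at most $3$ per round. If it reached $(L-1)A$ at the start of a round, $f^*$ would belong to $V_{L-1}$, which is empty. The block energy therefore stays below $(L-1)A+2\le D_j-1$.

**Step 3: marking $f^*$ ends the epoch.** Suppose a probe marks some $f$ with $\|g_f\|^2\le2D$. By (3) and (7),
$$2\langle h_f,g_f\rangle\ge20L-2+\hat n(f)\ge19L+\tfrac78\|h_f\|^2. \tag{9}$$
Since $2\langle h,g\rangle-\frac78\|h\|^2\le\frac87\|g\|^2$ for all vectors $h,g$, it follows that
$$\|g_f\|^2\ge16L. \tag{10}$$
Inequality (9) also gives $\|h_f\|\le\frac{16}7\|g_f\|$, and then $\hat n(f)\le2\|h_f\|\|g_f\|\le5\|g_f\|^2$.

Now take $f=f^*$. Step 2 gives $\hat n(f^*)\le5D$. By (4), (7) and (9),
$$\hat s(f^*)\ge10L-1+\frac{\hat n(f^*)}2-\frac{\hat n(f^*)+1}7-L-1\ge\frac{\hat n(f^*)}4+3L .$$
The probe raises an alarm, and the epoch ends. So $f^*$ has energy at most $D-1$ over the whole epoch, and $f^*\in V'$ in every round.

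**Step 4: each finished epoch keeps $f^*$ and removes an $\alpha$ fraction of $V$.** This is immediate if the epoch ends in step 3 of Algorithm 1. Otherwise, let $f$ be the witness and write $h=h_f$. By (4) and (7),
$$\langle h,g_{f^*}\rangle\ge\frac{\hat n(f)}4+3L-\frac{\hat n(f)+1}7-L-1\ge2L-2 .$$
Hence $\hat a(f,f^*)\ge2$, and $f^*$ is kept.

We have $\|h\|^2\le6D$ by (7), and $\|g_{f'}\|^2\le2D$ for all $f'\in V'$. So $|\langle h,g_{f'}\rangle|\le4D$ on $V'$. Since $|V'|\ge(1-\alpha)|V|$, Lemma 1 gives
$$\operatorname*{avg}_{f'\in V'}\langle h,g_{f'}\rangle\le\sqrt{6D}\,\sqrt{20\alpha D}\le\tfrac12 .$$
By (3), every kept $f'$ has $\langle h,g_{f'}\rangle\ge1$. If a fraction $x$ of $V'$ is removed, then $(1-x)-4Dx\le\frac12$. Thus $x\ge1/(8D+2)\ge\alpha$.

**Step 5: error and confidence sets.** By induction, $f^*$ belongs to every version space. There are at most $1+\alpha^{-1}\log|\mathcal F|\le500D^2L$ epochs.

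Every $f\in\mathcal C_t$, including $f^*$, has energy at most $D+1$ in each epoch so far. Since $(f-f^*)^2\le2g_f^2+2g_{f^*}^2$, both guarantees hold with $\beta=4000D^3L=R^3L^{O(k)}$.

**Step 6: memory.** Every sketch and every probe takes $WD^{O(1)}$ bits. The records of past epochs and the running probes number $D^{O(1)}$. Each of the $k$ current monitors also holds finished probes on fewer than $2N$ intervals, and at most $N+1$ sketches. Since $N\le2T^{1/k}$, the total is $WT^{1/k}D^{O(1)}$ bits.

For $k=1$ we can store less. Discard a finished probe as soon as every hypothesis it marks has $\hat E>D+2$. By (1), those hypotheses can never satisfy (a) again, so the algorithm's behaviour is unchanged.

Suppose a probe on $J$ is still held at time $t$. It marks some $f$ with $E_{[1,t]}(f)\le2D$, and (10) gives $E_J(f)\ge16L$. On the other hand, Lemma 3 with unit weights gives
$$\sum_{s\le t}\ \max_{f:\,E_{[1,t]}(f)\le2D}g_f(z_s)^2\le3Ds_0 .$$
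So at most $3Ds_0$ intervals of each dyadic length have probes that are still held. The memory is therefore $W^2(RL)^{O(1)}$. When $W\le T^{1/k}$ we use this learner, which gives the minimum in the theorem.

Finally, let $k=1$ and let the inputs be i.i.d. Condition on the start of the epoch and put $m_f=\mathbb E\,g_f(z)^2$. By Chernoff bounds, outside a further event of probability $1/(2T)$,
$$\tfrac12|J|m_f-L\le E_J(f)\le2|J|m_f+L$$
for all epochs, intervals and hypotheses. For a held probe and the hypothesis $f$ above, this gives $|J|m_f\ge7L$ and $tm_f\le6D$. Hence $|J|\ge t/D$. At most $2D$ dyadic intervals in $[1,t]$ are this long, so the memory is $W(RL)^{O(1)}$.

To make these bounds hold surely, the learner switches to a constant prediction if it would exceed its budget. This never happens on the events above. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Let $m=W_T(R)-1$. We may assume $m\ge\kappa^2R^2$, since otherwise no $S$ satisfies the hypothesis.

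Choose a configuration for which the $m$ largest eigenvalues of $\mathbb E_\mu[g_fg_f^\top]$ sum to less than $1$. Necessarily $n>m$. In each round, draw $i$ uniformly from $\{1,\dots,n\}$ and present $z_i$. Let $\mathbb P_f$ and $\mathbb P_0$ be the laws of the run when the labels have means $f(z_i)$ and $c(z_i)$, respectively.

Put $n_0=\lfloor n/(\kappa R^2)\rfloor\ge1$ and $n_1=\lfloor R^2/20000\rfloor\ge1$. Fix a round $t\le n_0n_1$. Cut the preceding rounds into at most $n_1$ segments of length at most $n_0$. Let $Y_j$ be the memory state after segment $j$, and define
$$u_j=\frac{\mathbb P_f(Y_j\mid Y_{j-1})}{\mathbb P_0(Y_j\mid Y_{j-1})}.$$

**Step 1: one segment reveals little.** For a round $s$ with index $i_s$, put
$$\xi_s=\frac{y_s-c(z_{i_s})}{c(z_{i_s})(1-c(z_{i_s}))}.$$
Under $\mathbb P_0$ and given $i_s$, this variable has mean zero, variance at most $\kappa$, and range of length at most $\kappa$. The likelihood ratio of the segment is
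$$\prod_s\big(1+g_f(z_{i_s})\xi_s\big)=1+X(f)+X_2(f),\qquad X(f)=\sum_sg_f(z_{i_s})\xi_s ,$$
where $X_2$ collects the terms of order two and higher. Its conditional expectation under $\mathbb P_0$, given $(Y_{j-1},Y_j)$, is $u_j$.

Let $x=n_0\,\mathbb E_0[(g_f(z_{i_s})\xi_s)^2]$, so that $x\le8/R\le1$. The terms of the expanded product are orthogonal, which gives
$$\mathbb E_0X_2(f)^2\le e^x-1-x\le64/R^2 .$$

Regard $X=\sum_s\xi_s\varphi_{i_s}$ as a vector in $L^2(\mu)$, where $\varphi_i=(g_f(z_i))_f$. The operator $\sum_i\varphi_i\otimes\varphi_i$ has the same nonzero eigenvalues as $\mathbb E_\mu[g_fg_f^\top]$. Let $\Pi$ project onto the span of its top $m$ eigenvectors, or of all of them if there are fewer. Then $\mathbb E_0\|\Pi X\|^2\le\kappa n_0/n\le1/R^2$, and the remaining eigenvalues are at most $1/m$.

Now condition on $Y_{j-1}$ and on the indices in the segment. Let $\chi$ be the largest multiplicity of an index. By Hoeffding's lemma, $X'=(I-\Pi)X$ is sub-Gaussian in every unit direction, with variance proxy $\kappa^2\chi/(4m)$.

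Jensen's inequality applied to the moment generating function then shows that any event of conditional probability $p$ satisfies
$$\big\|\mathbb E_0[X'\mid\text{event}]\big\|^2\le\frac{\kappa^2\chi}{2m}\log\frac1p .$$
Averaging over the at most $2^S$ values of $Y_j$ gives at most $\kappa^2\chi S/m$.

If $N_i$ is the multiplicity of index $i$, then $\mathbb E\chi\le\log\sum_i\mathbb Ee^{N_i}\le\log(en)$. Removing the conditioning on the indices can only decrease the mean square of a conditional expectation. By the hypothesis on $S$,
$$\mathbb E_0\big\|\mathbb E_0[X'\mid Y_{j-1},Y_j]\big\|^2\le\frac{\kappa^2S\log(eT)}m\le\frac1{R^2}.$$
Combining the three bounds gives $\mathbb E_\mu\mathbb E_0(u_j-1)^2\le2\cdot2/R^2+2\cdot64/R^2=132/R^2$.

**Step 2: change of measure.** Let $\Delta_f=\sum_j\mathbb E_0(u_j-1)^2$, so that $\mathbb E_\mu\Delta_f\le132/20000$. Under $\mathbb P_0$, the variables $u_j-1$ are martingale differences. Outside an event of probability $20\Delta_f$, both $|\sum_j(u_j-1)|$ and $\sum_j(u_j-1)^2$ are therefore at most $1/4$.

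In that case $\prod_ju_j\ge e^{-1/2}$, because $\log u\ge(u-1)-(u-1)^2$ for $u\ge1/2$. The states form a Markov chain, so $\prod_ju_j$ is their likelihood ratio. Every event $G$ determined by the states thus satisfies
$$\mathbb P_f(G)\ge e^{-1/2}\big(\mathbb P_0(G)-20\Delta_f\big). \tag{11}$$

**Step 3: the error.** Let $\bar p\in\mathbb R^n$ list the learner's mean predictions at $z_1,\dots,z_n$ in round $t$, given its state. Let $G_f$ be the event $\|f-\bar p\|^2\ge R/2$.

If $G_f$ fails, the projection of $g_f$ onto the line spanned by $\bar p-c$ has squared norm above $R/2$. Every fixed line captures less than $1$ on average over $\mu$, and the law of $\bar p$ under $\mathbb P_0$ does not depend on $f$. Hence $\mathbb E_\mu\mathbb P_0(G_f)\ge1-2/R\ge0.99$.

By (11), $\mathbb E_\mu\mathbb P_f(G_f)\ge1/2$. The input in round $t$ is independent of the state, so this round contributes expected error at least $R/(4n)$ on average over $f\sim\mu$. Summing over the $n_0n_1\ge n/(80000\kappa)$ rounds proves the theorem. ∎

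**Proof of Corollary 1.** Statement 2 clearly implies statement 1.

If statement 1 holds with error $\mathcal E$ and $S\ge1$ bits, take $R=\lceil10^6\kappa(\mathcal E+1)\rceil$. Theorem 2 forces $W_T(R)\le1+S\kappa^2R^2\log(eT)$, which is statement 3.

If statement 3 holds, apply Theorem 1 with $k=\lceil\sqrt{\log T/\log L}\rceil$. Then $T^{1/k}L^{O(k)}=T^{o(1)}$ and $\mathbb E[\mathrm{Err}]\le\beta+1$, which gives statement 2. For the polylogarithmic version, take $k=1$. ∎

## Appendix E: Proofs of Theorems 3–5

**Proof of Theorem 3.** On the event of Theorem 1, with minima taken over $\{r:f_r\in\mathcal C_T\}$,
$$\mathrm{Val}_{r^*}(\hat\pi)\ge\min_r\mathrm{Val}_r(\hat\pi)\ge\min_r\mathrm{Val}_r(\pi^*)\ge\mathrm{Val}_{r^*}(\pi^*)-\sqrt{\beta C_T}.\qquad∎$$

**Proof of Theorem 4.** Given the prompt $x$, define the skew-symmetric matrices
$$H(a,b)=f^*(x,a,b)-\tfrac12,\qquad\hat H(a,b)=\tfrac12\big(c(x,a,b)-c(x,b,a)\big).$$
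For $\gamma>0$, the map $p\mapsto\arg\max_q\{q^\top\hat Hp+\gamma^{-1}\sum_a\log q_a\}$ is a continuous self-map of the simplex. Let $p$ be a fixed point. First-order optimality and $p^\top\hat Hp=0$ give $(\hat Hp)_a+1/(\gamma p_a)=K/\gamma$ for all $a$.

Draw both responses independently from $p$. For the best response $a^*$, the AM–GM inequality gives
$$(Hp)_{a^*}\le(\hat Hp)_{a^*}+\frac1{\gamma p_{a^*}}+\frac{\gamma p_{a^*}}4\sum_bp_b\,(H-\hat H)(a^*,b)^2\le\frac K\gamma+\frac\gamma4\,\mathbb E_{p\times p}(c-f^*)^2 .$$
By concavity, $\Delta\le O(1+B)(\sigma(\Delta)-\frac12)$ for $\Delta\in[0,2B]$. The expected regret of the round is therefore at most $O(1+B)(Hp)_{a^*}$. Sum over rounds, use $\mathbb E[\mathrm{Err}]\le\beta+1$, and take $\gamma=\sqrt{KT/\beta}$. ∎

**Proof of Theorem 5.** The regret of round $t$ equals $\eta^{-1}\mathrm{KL}(\pi_t\|\pi_t^*)$, where $\pi_t^*\propto\nu_te^{\eta r^*}$.

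For the upper bound, choose $\hat r\in\mathcal R$ minimizing $\mathbb E_{\nu_t\times\nu_t}(f_{\hat r}-c)^2$ at the prompt $x_t$. Deploy $\pi_t\propto\nu_te^{\eta\hat r}$, and query a pair drawn from $\nu_t\times\nu_t$.

Put $\delta=r^*-\hat r$ and $\psi(s)=\log\mathbb E_{\nu_t}e^{\eta(\hat r+s\delta)}$. For $s\in[0,1]$, the corresponding tilted distribution has density at most $e^{2\eta B}$ with respect to $\nu_t$. Hence
$$\mathrm{KL}(\pi_t\|\pi^*_t)=\int_0^1(1-s)\psi''(s)\,ds\le\tfrac12\eta^2e^{2\eta B}\operatorname{Var}_{\nu_t}(\delta).$$
By the definition of $\kappa$ and the choice of $\hat r$,
$$\operatorname{Var}_{\nu_t}(\delta)\le\tfrac12\kappa^2\,\mathbb E_{\nu_t\times\nu_t}(f_{\hat r}-f^*)^2\le2\kappa^2\,\mathbb E_{\nu_t\times\nu_t}(c-f^*)^2 .$$
Summing over rounds and applying Theorem 1 gives the upper bound.

For the lower bound, we turn an RLHF learner into a predictor with the same memory. Given $z_t=(x,a,a')$, present $x$ with $\nu_t$ uniform on $\{a,a'\}$. Any query can be answered with $y_t$, $1-y_t$ or a fair coin.

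If $a=a'$, predict $1/2$, which has no error. Otherwise, clip $\pi_t(a)$ to $[\sigma(-2\eta B),\sigma(2\eta B)]$, call the result $q$, and predict $\sigma(\sigma^{-1}(q)/\eta)$. This map is $(e^{2\eta B}/\eta)$-Lipschitz and sends $\pi_t^*(a)$ to $f^*(z_t)$.

Pinsker's inequality then gives $\mathrm{Reg}_T^{\rm KL}\ge2\eta e^{-4\eta B}\,\mathrm{Err}$. Theorem 2 finishes the proof. ∎

## Appendix F: Proof of Proposition 1

We first prove a general upper bound. Suppose that, on every sequence of at most $T$ comparisons, all vectors of reward differences lie within distance $1$ of some $m$-dimensional subspace. We claim that $W_T(R)\le m+1$.

Add the vector $\sigma^{-1}(c)$ to the subspace, and let $P$ project onto the result. For $f$ in the support of a configuration, put $\delta=\sigma^{-1}(f)-\sigma^{-1}(c)$. Then $\|\delta\|\ge4\|g_f\|$, $\langle g_f,\delta\rangle\ge\|\delta\|^2/\kappa$, and $\|\delta-P\delta\|\le1$. Therefore
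$$\|Pg_f\|\ge\frac{\langle g_f,P\delta\rangle}{\|\delta\|}\ge\frac{\|\delta\|}\kappa-\frac14\ge\frac{4\sqrt R}\kappa-\frac14\ge1 ,$$
which proves the claim.

**Part 1.** The reward differences lie in a subspace of dimension at most $d$, so the claim applies.

**Part 2.** For the upper bound, choose $O(m)$ knots in $[-1,1]$ so that every open cell between knots has length at most $1/m$ and contains at most $2T/m$ of the compared points.

Piecewise linear interpolation at the knots is exact outside the at most four cells that contain a kink. Inside those cells it errs by $O(1/m)$. The squared error of the vector of reward differences is thus $O(T/m^3)$, which is at most $1$ for some $m=O(T^{1/3})$.

For the lower bound, take $m$ hat functions with disjoint supports in $[0,1]$ and height $\Theta(1/m)$. Each uses three units. Use the center $c\equiv1/2$, and compare each peak with the point $-1$. Repeat each comparison $O(Rm^2)$ times, so that each hat has energy in $[R,2R]$.

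The $m$ vectors $g_f$ are orthogonal, so $W_T(R)\ge m/(2R)$. The sequence has length $O(Rm^3)$, which allows $m=\Omega((T/R)^{1/3})$. If $T/R$ is bounded, the claim follows from $W\ge1$.

**Part 3.** Let
$$\psi(s)=\tfrac12\big[-(s+2)_++2(s+1)_+-2(s-1)_++(s-2)_+\big].$$
This function is odd and supported on $[-2,2]$. For small $\delta>0$, take a maximal $4\delta$-separated subset of the unit ball. It has $\Theta(\delta^{-3})$ points. Fix one of them, $u_0$, as a baseline.

Draw $w$ uniformly from the unit sphere and $b$ uniformly from $[-2,2]$. For a small absolute constant $\epsilon$, the reward
$$r(u)=\epsilon\delta\,\psi\big((w^\top u-b)/\delta\big)$$
belongs to $\mathcal N_3$. Put $\phi(s)=\sigma(\epsilon\delta\psi(s))-\frac12$ and $G(u)=\phi((w^\top u-b)/\delta)$.

The function $\phi$ is odd, so its autocorrelation $\Phi$ has integral zero. Moreover, $\Phi$ is supported on $[-4,4]$. For distinct points $u,u'$ of the separated set,
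$$\mathbb E[G(u)G(u')]=\frac\delta4\,\mathbb E_w\,\Phi\big(w^\top(u-u')/\delta\big)=0 .$$
The last equality holds because, in three dimensions, $w^\top(u-u')$ is uniform on $[-\|u-u'\|,\|u-u'\|]$, and this interval contains $[-4\delta,4\delta]$. The second-moment matrix of $G$ is therefore $\Theta(\epsilon^2\delta^3)I$.

A slab of width $4\delta$ contains $O(\delta^{-2})$ of the points. So $\sum_{u\ne u_0}G(u)^2$ is always $O(\epsilon^2)$, and its mean is $\Theta(\epsilon^2)$. Also, $r(u_0)\ne0$ has probability $O(\delta)$.

For small $\delta$, there is thus an event of constant probability on which $r(u_0)=0$ and this sum lies in $[e_0,2e_0]$, where $\Omega(1)\le e_0\le1$. Condition on this event, and use the center $c\equiv1/2$. Compare each $u\ne u_0$ with $u_0$ exactly $\lceil R/e_0\rceil$ times.

All energies now lie in $[R,8R]$. The sequence has length $O(R\delta^{-3})$, and the second-moment matrix has operator norm $O(R\delta^3)$. By Carathéodory's theorem, a finitely supported distribution has the same second-moment matrix.

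Taking $\delta^{-3}$ to be a small constant times $T/R$ gives $W_T(R)\ge\Omega(T/R^2)$. If $T/R$ is bounded, the claim again follows from $W\ge1$. ∎
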